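\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\bbR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\d{\mathrm{d}}
\def\one{\mathsf{1}}
\def\nd{\mathsf{n}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}
\def\tr{\operatorname{tr}}

\title{\bf When a Soft Simplex Constraint Turns Hard:\\
Sharp Thresholds for Bayesian Synthetic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian synthetic control model of Xu and Zhou (2025) relaxes the simplex constraint through a variance parameter $\tau$, whose posterior is meant to reveal whether the constraint holds. We determine how large the prior inclusion probability $\theta$ can be before this fails. With $M$ periods, $N$ controls and Gaussian noise of standard deviation $\sigma$, suppose that $\sqrt M=N^{1-\beta+o(1)}$ for some $\beta\in[0,1)$, and that $\frac{\theta}{1-\theta}N\sigma\sqrt{2\log N/M}$ has a finite limit $\rho$. Consider a nearly orthogonal design, the uniform Dirichlet prior, and finitely many fixed positive weights with sum less than one. If $\rho<1$, the violation is detected. If $1<\rho<\beta^{-1/2}$, then $\tau$ collapses at the rate $N^{-2(1-\rho^{-2})+o(1)}$, although the weights are estimated consistently. If $\rho>\beta^{-1/2}$, spurious controls absorb the missing weight and the posterior enforces the false constraint. A common post-treatment shift of the controls then makes the estimated treatment effect inconsistent. The unconstrained prior has neither transition. The second threshold cannot be improved: below it a two-point hyperprior on $\tau$ decides correctly, while above it every tight sequence of hyperpriors that accepts a true constraint also accepts this false one. For fixed $\theta$, and designs with smallest eigenvalue bounded below and average correlation $O(1/N)$, the sum of the weights is wrongly driven to one when $\sqrt M\ll N\le M^{2/3}$.
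\end{abstract}

\noindent{\it Keywords:} average treatment effect; constraint relaxation; phase transition; posterior inconsistency; spike-and-slab prior.

\section{Introduction}

\subsection{Background on Soft Simplex Constraints}

The synthetic control method of \citet{AG03} predicts the untreated outcome of a treated unit by a weighted combination of $N$ control units. The weight vector $w$ is fitted on $M$ pre-treatment periods and is required to lie in the simplex
\[
\Delta^{N-1}=\{u\in[0,\infty)^N\colon \one^\top u=1\}.
\]
This constraint regularizes the fit, but it biases the counterfactual when it is false, and some authors prefer to drop it \citep{HCW12,DI16}.

A Bayesian compromise is to draw a vector $\mu$ from the simplex and let $w$ be a Gaussian perturbation of $\mu$. Such a prior appears in \citet{MV22}; see \citet{DYND20} for constraint relaxation in general. \citet{XZ25} add spike-and-slab selection, in which each control is included with prior probability $\theta$, and put a hyperprior on the perturbation variance $\tau$. Their model, BVS-SS, has two aims. The posterior of $\tau$ should approach zero exactly when the constraint holds, and the counterfactual should be accurate whether it holds or not.

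The available theory does not say when these aims are met. \citet{XZ25} prove high-dimensional consistency when $\tau$ is fixed at zero and the true weights lie in the simplex. They use a slightly modified prior with $\theta/(1-\theta)=N^{-c_\theta L}$, where $L$ bounds the model size. They also compare BVS-SS with the unconstrained model as $\tau\to\infty$ for fixed data. Their numerical work instead uses a random $\tau$ and $\theta\in\{0.2,0.25\}$. The consistency theorem of \citet{LLKW26} and the contraction theorem of \citet{LL20} likewise concern a hard constraint that is true.

The closest negative results that we know of are for unconstrained regression. With standard priors and a fixed $\theta$, the posterior can fail to concentrate on the true model once $N$ outgrows $\sqrt M$ \citep{JR12,MGC15}. These results concern exact selection. They do not imply that the extra variables harm estimation.

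\subsection{Overview of this Work}

We ask how far the guarantees for BVS-SS can be extended to a learned $\tau$, a false constraint and a larger $\theta$. The answer is governed by
\begin{equation}\label{eq:rho}
\rho_M=\frac{\theta}{1-\theta}\,N\sigma\sqrt{\frac{2\log N}{M}},
\end{equation}
where $\sigma^2$ is the true error variance. For small $\theta$, this is the ratio of the detection threshold $\sigma\sqrt{2\log N/M}$ to the typical prior weight $1/(N\theta)$.

Section~\ref{sec:model} describes the model. Section~\ref{sec:phases} treats a fixed sparse truth $w^*$, Gaussian errors and a nearly orthogonal design, with $\sqrt M=N^{1-\beta+o(1)}$ and $\rho_M\to\rho<\infty$. The difficult case turns out to be that of nonnegative weights with sum $1-\delta<1$. The regression simulations of \citet{XZ25}, in which the weights sum to $1$, $2$ or $3$, do not include it. In this case a posterior draw behaves as follows.

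\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\rho<1$ & $1<\rho<\beta^{-1/2}$ & $\beta^{-1/2}<\rho<\infty$\\
\midrule
$\tau$ & away from $0$ & $N^{-2(1-\rho^{-2})+o(1)}$ & $o(\log N/M)$\\
model size & $O(1)$ & $N^{1-\rho^{-2}+o(1)}$ & $\asymp\sqrt{M/\log N}$\\
limit of $\|w-w^*\|_1$ & $0$ & $0$ & $\delta$\\
\bottomrule
\end{tabular}
\end{center}

Thus $\tau$ gives the wrong verdict beyond the first threshold, and the soft constraint acts as a hard one beyond the second. The simplex is responsible for both transitions. With the same $\theta$ and the same hyperprior, the unconstrained model is consistent in $\ell_1$ for every finite $\rho$.

Section~\ref{sec:lower} gives, in the same setting, a lower bound over all tight sequences of hyperpriors on $\tau$. A better hyperprior removes the first transition, but none that uses the constraint can remove the second. Section~\ref{sec:fixed} treats a fixed $\theta$ and full-rank designs whose correlations are small only on average. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendix.

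\section{The BVS-SS Model}\label{sec:model}

\subsection{Model and Prior}

Let $X\in\bbR^{M\times N}$ hold the pre-treatment outcomes of the controls. The working model is $Y\sim\cN(Xw,\phi^{-1}I)$. We regard $\gamma\in\{0,1\}^N$ also as a subset of $\{1,\dots,N\}$, and subscripts select coordinates or columns. The prior is
\begin{equation}\label{eq:prior}
\begin{gathered}
\phi\sim\mathrm{Gamma}(\kappa_1/2,\kappa_2/2),\qquad
\gamma_j\overset{\mathrm{i.i.d.}}{\sim}\mathrm{Bernoulli}(\theta),\qquad \tau\sim\pi_M,\\
\mu_\gamma\mid\gamma\sim\mathrm{Uniform}(\Delta^{|\gamma|-1}),\qquad
w_\gamma\mid\gamma,\mu,\tau,\phi\sim\cN(\mu_\gamma,(\tau/\phi)I).
\end{gathered}
\end{equation}
Here $\kappa_1,\kappa_2>0$ are fixed, $\mu_j=w_j=0$ for $j\notin\gamma$, and the empty model is excluded. The \emph{Gamma hyperprior} is $\pi_M=\mathrm{Gamma}(a_1,a_2)$ with fixed shape $a_1$ and rate $a_2$. With this choice, \eqref{eq:prior} is the prior of \citet{XZ25} with Dirichlet parameter one, the value they implement. They take $a_1=0.01$. The \emph{unconstrained prior} is obtained by setting $\mu=0$.

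\subsection{Posterior Distribution and ATT Estimation}

Put $V=X_\gamma^\top X_\gamma+\tau^{-1}I$. Conjugacy gives
\begin{align}
w_\gamma-\mu_\gamma\mid y,\gamma,\mu,\tau,\phi&\sim\cN\big(V^{-1}X_\gamma^\top(y-X\mu),\ \phi^{-1}V^{-1}\big),\label{eq:condw}\\
\phi\mid y,\gamma,\mu,\tau&\sim\mathrm{Gamma}\Big(\tfrac{M+\kappa_1}{2},\ \tfrac{\kappa_2+(y-X\mu)^\top(I-X_\gamma V^{-1}X_\gamma^\top)(y-X\mu)}{2}\Big).\label{eq:condphi}
\end{align}
When $X_\gamma^\top X_\gamma=MI$, the conditional mean of $w_\gamma$ gives weight $1/(1+M\tau)$ to $\mu_\gamma$ and the rest to least squares. The constraint therefore has a non-vanishing share in the fit only when $M\tau$ is bounded.

Let $\tilde x\in\bbR^N$ contain the post-treatment averages of the controls. Let $\bar Y^{(1)}$ and $\bar Y^{(0)}$ be those of the treated unit with and without treatment. The average treatment effect on the treated and its estimator are
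\[
\mathrm{ATT}=\bar Y^{(1)}-\bar Y^{(0)},\qquad \widehat{\mathrm{ATT}}=\bar Y^{(1)}-\tilde x^\top\E_y[w],
\]
where $\E_y$ is the posterior expectation. Whenever we discuss the ATT, we assume that $\bar Y^{(0)}=\tilde x^\top w^*+o_p(1)$. If $\tilde x$ has bounded entries, posterior consistency of $w$ in $\ell_1$ then implies posterior consistency for the ATT.

\section{Theoretical Results for BVS-SS}\label{sec:theory}

Limits are taken as $M\to\infty$, and $\P^*$ is the true law of $y$. In statements about $(\gamma,\mu,w,\tau)$, the symbols $\to_p$, $O_p$ and $o_p$ refer to the joint law $\P$ of $y\sim\P^*$ and one draw from the posterior.

\subsection{Two Phase Transitions}\label{sec:phases}

We use the following assumptions.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $y=Xw^*+\epsilon$ with $\epsilon\sim\cN(0,\sigma^2I)$, and $w^*$ has support $\gamma^*$. The quantities $\sigma>0$, $k=|\gamma^*|\ge1$ and $v=w^*_{\gamma^*}$ do not depend on $M$.
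\item\label{B2} $\|X_j\|_2^2=M$ for all $j$, and
$d_M=\max_{|\gamma|\le\sqrt M}\|M^{-1}X_\gamma^\top X_\gamma-I\|_{\mathrm{op}}$
satisfies $d_M\log N\to0$.
\item\label{B3} $\sqrt M=N^{1-\beta+o(1)}$ for some $\beta\in[0,1)$, $\log(1/\theta)=O(\log M)$, and $\rho_M\to\rho\in[0,\infty)$.
\end{enumerate}
Under \ref{B1} the true signals are few and strong, so the failures below are not caused by weak signals. Assumption~\ref{B2} holds for orthogonal designs. Under \ref{B3}, it also holds with high probability for independent Gaussian entries after the columns are normalized \citep{BDDW08}. Up to this normalization, that is the main simulation design of \citet{XZ25}. Assumption~\ref{B3} allows $N\gg M$, which occurs when $\beta>1/2$. We read $\beta^{-1/2}=\infty$ when $\beta=0$.

Write $\delta=1-\one^\top w^*$. We call $w^*$ \emph{deficient} if its entries are nonnegative and $\delta>0$. The first theorem describes when BVS-SS works as intended.

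\begin{theorem}\label{th:stable}
Assume \ref{B1}--\ref{B3} and use the Gamma hyperprior. If $\rho<1$, or if $w^*$ is not deficient, then
\begin{equation}\label{eq:stable}
|\gamma|=O_p(1),\qquad \|w-w^*\|_1=O_p\big(\sqrt{\log N/M}\big).
\end{equation}
In these cases, $1/\tau=O_p(1)$ if $w^*\notin\Delta^{N-1}$, while $M\tau=O_p(1)$ if $w^*\in\Delta^{N-1}$ and $a_1<1/2$. Under the unconstrained prior, \eqref{eq:stable} and $1/\tau=O_p(1)$ hold for every $w^*$ as in \ref{B1} and every finite $\rho$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stable}.
\end{proof}

For deficient weights, the constant $1$ is sharp.

\begin{theorem}\label{th:collapse}
Assume \ref{B1}--\ref{B3} and use the Gamma hyperprior. If $w^*$ is deficient and $1<\rho<\beta^{-1/2}$, then
\[
\frac{\log\tau}{\log N}\to_p-2(1-\rho^{-2}),\qquad
\frac{\log|\gamma|}{\log N}\to_p1-\rho^{-2},\qquad
\|w-w^*\|_1\le N^{\beta-\rho^{-2}+o_p(1)}.
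\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:collapse}.
\end{proof}

In this phase $\tau$ wrongly supports the constraint, but the spurious controls receive almost no weight in $w$. Past the second threshold they receive the whole deficit.

\begin{theorem}\label{th:hard}
Assume \ref{B1}--\ref{B3}, with $w^*$ deficient and $\rho>\beta^{-1/2}$. Suppose that $\pi_M([0,C/M])\ge M^{-C}$ for some constant $C$ and all large $M$, as is true of the Gamma hyperprior. Define $\lambda_*>0$ and $x_*>0$ by
\[
\rho\int_0^{\sqrt\beta}e^{-\lambda_*x}\,\d x=1,\qquad x_*=\rho\int_0^{\sqrt\beta}xe^{-\lambda_*x}\,\d x.
\]
Then
\[
\tau=o_p\Big(\frac{\log N}{M}\Big),\qquad
|\gamma|\,\sigma\sqrt{\frac{2\log N}{M}}\to_p\frac{\delta}{x_*},\qquad
\|w-\mu\|_1\to_p0,\qquad \|w-w^*\|_1\to_p\delta.
\]
In particular, $\one^\top w\to_p1$. Under the Gamma hyperprior, if $\max_j|\tilde x_j-x_0|\to0$ for a constant $x_0$, then
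\[
\widehat{\mathrm{ATT}}-\mathrm{ATT}\to_p-x_0\delta.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:hard}. We explain here where both thresholds come from. Let $z_j=X_j^\top\epsilon/(\sigma\sqrt M)$. After $w$ is integrated out, a spurious control $j$ with $\mu_j=u$ contributes a factor $f_j(u)$, a Gaussian bump with mass proportional to $e^{z_j^2/2}$. Summing over sets of $m$ spurious controls produces a factor $1/m!$. The Dirichlet density $(k+m-1)!$ cancels it. What remains is essentially a sum of convolution powers of $f=\sum_jf_j$, that is, a renewal measure, evaluated near the deficit $\delta$. The unconstrained prior keeps the factor $1/m!$, which is why it has no transition.

Whatever the value of $\tau$, the controls with $|z_j|\le\xi\sqrt{2\log N}$ give $f$ a mass of about $\rho\xi$ on $(0,\infty)$, for $0<\xi\le1$. Taking $\xi=1$ shows that the series starts to grow at $\rho=1$. However, each control can be used only once. When $m=N^\zeta$, the controls with $\xi^2>1-\zeta$ are too few to matter, so growth stops when $\rho\sqrt{1-\zeta}=1$. This gives the exponent in Theorem~\ref{th:collapse}. If $\rho\sqrt\beta>1$, growth continues until the individual weights $\delta/m$ reach the noise level. The exponential growth rate of the renewal measure is then largest when $\tau$ is negligible, and this forces $w\approx\mu$.
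\end{proof}

The limit $-x_0\delta$ is exactly the error of any estimator that imposes the hard constraint. In this example the relaxation removes none of the bias.

\subsection{A Lower Bound for All Hyperpriors}\label{sec:lower}

One may hope to avoid these failures by changing the prior on $\tau$, perhaps letting it depend on $M$. The next theorem shows that this is possible up to the second threshold and no further. We ask only that $(\pi_M)$ be tight on $[0,\infty)$, so that no mass escapes to infinity.

\begin{theorem}\label{th:lower}
Fix $\sigma$ and assume \ref{B2} and \ref{B3}. All truths below are as in \ref{B1}.
\begin{enumerate}[label=(\roman*)]
\item Let $\rho<\beta^{-1/2}$, and let $\pi_M$ give mass $1/2$ to each of $\tau=0$ and $\tau=1$. Then \eqref{eq:stable} holds for every truth. Moreover, $\P(\tau=0)\to1$ if $w^*\in\Delta^{N-1}$, and $\P(\tau=1)\to1$ otherwise.
\item Let $\rho>\beta^{-1/2}$, and let $(\pi_M)$ be any tight sequence of hyperpriors.
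\begin{enumerate}[label=(\alph*)]
\item If $\tau\to_p0$ under some truth in the simplex, then $\tau\to_p0$ under every deficient truth.
\item If $M\tau=O_p(1)$ under some truth in the simplex, then $\one^\top w\to_p1$ under every deficient truth.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The gap in the support of the hyperprior in (i) follows the idea of non-local priors \citep{JR10}. By (b), a hyperprior that exploits the constraint when it is true is inconsistent at fixed weights that violate it.

\subsection{Fixed Inclusion Probability and Correlated Designs}\label{sec:fixed}

We now let $\theta$ be a constant, as in the numerical work of \citet{XZ25}, and drop \ref{B2} and \ref{B3}.

\begin{theorem}\label{th:fixed}
Assume \ref{B1}, fix $\theta\in(0,1)$ and use the Gamma hyperprior. Suppose that $\|X_j\|_2^2=M$ for all $j$ and that $\lambda_{\min}(X^\top X/M)$ is bounded away from zero.
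\begin{enumerate}[label=(\roman*)]
\item If $N=o(\sqrt M)$, then $\|w-w^*\|_1\to_p0$.
\item If $N/\sqrt M\to\infty$, $N\le M^{2/3}$, $\|X\one\|_2^2=O(MN)$ and $w^*$ is deficient, then $M\tau\to_p0$ and $\one^\top w\to_p1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

The condition on $X\one$ says that the average of the correlations $X_i^\top X_j/M$ is $O(1/N)$. Individual correlations may be large. Throughout the range in (ii), ordinary least squares estimates $\one^\top w^*$ with error $O_p(\sqrt{N/M})=o_p(1)$. The posterior thus enforces a constraint that least squares rejects with probability tending to one.

\section{Conclusion and Future Directions}\label{sec:conclusion}

For fixed sparse weights and nearly orthogonal designs, BVS-SS learns whether the simplex constraint holds when $\rho<1$ and $a_1<1/2$. This permits a prior mean model size of order $\sqrt{M/\log N}$. A different hyperprior extends the range to $\rho<\beta^{-1/2}$, and no tight sequence of hyperpriors extends it beyond $\beta^{-1/2}$. It therefore seems prudent to compute \eqref{eq:rho} before reading a small $\tau$ as support for the constraint. For scale, the values $N=87$, $M=35$ and $\theta=0.25$ in the second application of \citet{XZ25} give $\rho_M\approx15\sigma$, with $\sigma$ measured relative to the controls. Our results are asymptotic, and we draw no conclusion about that data set.

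Several questions remain. We have not treated the two critical values of $\rho$, a growing true model, or other Dirichlet parameters. Our negative results exclude a strong pre-treatment factor with positive loadings, which would make $\one^\top w^*$ much easier to estimate. Finally, Theorem~\ref{th:lower} keeps $\theta$ deterministic. A hyperprior on $\theta$, as recommended by \citet{MGC15} and used by \citet{LLKW26}, is a natural remedy to study.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\large\bf APPENDIX}\end{center}

We write
\[
\vartheta=\frac{\theta}{1-\theta},\qquad s=\frac{\sigma}{\sqrt M},\qquad h=s\sqrt{2\log N},\qquad\psi=\sigma^2\phi.
\]
Thus $\rho_M=N\vartheta h$, and $h=N^{\beta-1+o(1)}$ under \ref{B3}. The set of spurious controls is $S=\gamma\setminus\gamma^*$, with $m=|S|$ and $T=\sum_{j\in S}\mu_j$. The $\cN(0,r^2)$ density is $\nd_r$. Let $\Pi$ be the prior restricted to $\gamma\ne\emptyset$. We do not renormalize it, since this has no effect on the posterior. For a set $A$ of parameters, put
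\[
\cI(A)=\int_A\frac{p(y\mid w,\phi)}{p(y\mid w^*,\sigma^{-2})}\,\d\Pi,\qquad\text{so that}\quad\E^*\cI(A)=\Pi(A).
\]
We use this identity to discard sets in the standard way \citep{S65,BSW99}. We also use two facts about a vector $g\sim\cN(0,\Sigma)$ in $\bbR^n$. By Lemma~1 of \citet{LM00}, for $x>0$ each of the events
\begin{equation}\label{eq:LM}
\|g\|_2^2\le\tr\Sigma-2\|\Sigma\|_{\mathrm{op}}\sqrt{nx},\qquad
\|g\|_2^2\ge\tr\Sigma+2\|\Sigma\|_{\mathrm{op}}(\sqrt{nx}+x)
\end{equation}
has probability at most $e^{-x}$. By \citet{A55}, $\Pr(\|g+b\|_2\le x)\le\Pr(\|g\|_2\le x)$ for every $b\in\bbR^n$.

\section{Bounds on the Posterior Distribution}\label{app:bounds}

Assumptions \ref{B1}--\ref{B3} are in force in Sections~\ref{app:bounds} and~\ref{app:proofs}.

\subsection{High-probability Events}

For every $j$, define
\[
z_j=\frac{X_j^\top\epsilon}{\sigma\sqrt M},\qquad x_j=\frac{z_j}{\sqrt{2\log N}},\qquad
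b_j=\frac{\vartheta s}{\nd_1(z_j)},\qquad f_j(u)=b_j\nd_r(u-hx_j).
\]
The dependence of $f_j$ on $r>0$ is suppressed. Let $B$ be the measure with mass $b_j$ at $x_j$ for each $j\notin\gamma^*$, and let $n_\xi=|\{j\notin\gamma^*\colon|x_j|>\xi\}|$.

\begin{lemma}\label{lm:noise}
With probability tending to one, $\max_j|x_j|\le1$, $n_\xi\le2N^{1-\xi^2}\sqrt{\log N}$ for all $\xi\in(0,1)$, and $B(J)=\rho|J|+o(1)$ uniformly over intervals $J\subset[-1,1]$.
\end{lemma}

\begin{proof}
The $z_j$ are standard normal, so the first claim follows from a union bound. Let $\bar B=B/\rho_M$. Its mass at $x_j$ is $\sqrt{\pi/\log N}\,N^{x_j^2-1}$, and $\E^*\bar B(J)=(1-k/N)|J|$.

Each atom in $[-1,1]$ has mass $o(1)$, so the diagonal terms contribute $o(1)$ to $\E^*\bar B(J)^2$. For $i\ne j$, the correlation of $z_i$ and $z_j$ is at most $d_M$ in absolute value. On $|z_i|,|z_j|\le\sqrt{2\log N}$, their joint density is therefore $\nd_1(z_i)\nd_1(z_j)e^{O(d_M\log N)}$. Hence $\E^*\bar B(J)^2\to|J|^2$, and $\bar B(J)\to|J|$ in probability. Monotonicity and a finite grid make the convergence uniform in $J$. Finally, the total mass of $\bar B$ is at most $3$ with probability tending to one, which gives the bound on $n_\xi$.
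\end{proof}

Fix $p_0\in(0,1)$. We work on an event $E_M$ with $\P^*(E_M)\ge1-p_0$ on which the conclusions of Lemma~\ref{lm:noise} hold, together with
\[
\|z_{\gamma^*}\|_2\le C,\qquad\big|\|\epsilon\|_2^2/(\sigma^2M)-1\big|\le M^{-1/4}.
\]
We also include in $E_M$ two events of probability tending to one that come from Markov's inequality below. All bounds are for large $M$. Positive constants $c,C$ and $o(1)$ terms may depend on $p_0$ and on other fixed quantities, but are uniform in $y\in E_M$, $m$, $r$ and $\tau$. Since $p_0$ is arbitrary, it suffices to prove the theorems on $E_M$.

Let $U$ be uniform on $[-1,1]$, let $G$ be an independent standard normal variable, and put $W=h\xi U+rG$. For $\lambda\ge0$ and an interval $J\subset[0,\infty)$, the function $x\mapsto\int_Je^{-\lambda u}\nd_r(u-hx)\,\d u$ takes values in $[0,1]$ and has total variation at most $2$. Lemma~\ref{lm:noise}, integration by parts and the symmetry of $W$ therefore give
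\begin{equation}\label{eq:laplace}
\sum_{j\notin\gamma^*,\,|x_j|\le\xi}\int_Je^{-\lambda u}f_j(u)\,\d u=\rho\xi\,\E\big[e^{-\lambda|W|};|W|\in J\big]+o(1),
\end{equation}
uniformly in $r$, $\lambda$, $J$ and $\xi\in(0,1]$. When $J=[0,\infty)$, we denote the left side by $F_\xi(r,\lambda)$. In particular, $F_\xi(r,0)=\rho\xi+o(1)$.

\subsection{Reduction to a Renewal Sum}

Let $\hat v=v+sz_{\gamma^*}$ and $\hat\delta=1-\one^\top\hat v=\delta+O(s)$. Define
\begin{align}
H_r(T)&=\int_{\{u\in[0,\infty)^k\colon\one^\top u=1-T\}}\prod_{i=1}^k\nd_r(u_i-\hat v_i)\,\d u_1\cdots\d u_{k-1},\notag\\
Z_m(r)&=\frac{\Gamma(k+m)}{m!}\sum_{\substack{j_1,\dots,j_m\notin\gamma^*\\\text{distinct}}}\int_{[0,\infty)^m}H_r\Big(\sum_iu_i\Big)\prod_{i=1}^mf_{j_i}(u_i)\,\d u.\label{eq:Z}
\end{align}
Here $H_r(T)=0$ for $T>1$, and for $k=1$ the first integral means evaluation at $u_1=1-T$. The sum is over ordered tuples. Note that $1\le\Gamma(k+m)/m!\le(m+k)^{k-1}$.

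Let $Q$ be the law with density proportional to $p(y\mid w^*,\phi)p(\phi)$, and put
\[
L(w)=\epsilon^\top X(w-w^*)-\tfrac12\|X(w-w^*)\|_2^2.
\]
Since $p(y\mid w,\phi)=p(y\mid w^*,\phi)e^{\phi L(w)}$, the posterior is proportional to the measure
\begin{equation}\label{eq:Lambda}
\d\Lambda=\Big(\prod_{j\in\gamma^*}b_j\Big)^{-1}\vartheta^{|\gamma|}e^{\phi L(w)}\,p(\d w\mid\gamma,\mu,\tau,\phi)\,p(\d\mu\mid\gamma)\,Q(\d\phi)\,\pi_M(\d\tau).
\end{equation}
We write $|\Lambda|$ for its total mass. Let $K=\lceil10(\rho+1)/h\rceil=o(\sqrt M)$ and
\[
\cG=\big\{\gamma\supset\gamma^*,\ |\gamma|\le K,\ |\psi-1|\le M^{-1/5},\ \phi\|w-\mu\|_2^2\le5K\tau\big\}.
\]

\begin{lemma}\label{lm:reduce}
The following hold for any sequence of hyperpriors.
\begin{enumerate}[label=(\roman*)]
\item $\Lambda(\cG^c)\le e^{-1/h}$.
\item For a large constant $C$, $\Lambda(\cG,\ \|w-w^*\|_2^2>C|\gamma|h^2)=o(1)$.
\item There are functions $r_\pm(\tau)=(1+o(1))\sigma\sqrt{\tau+1/M}$ such that, for every Borel set $A\subset[0,\infty)$ and every $m\le\sqrt M-k$,
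\begin{align*}
\Lambda(\cG,\ \tau\in A,\ |\gamma|=k+m)&\le e^{(m+1)o(1)}\int_AZ_m(r_+(\tau))\,\pi_M(\d\tau),\\
\Lambda(\tau\in A,\ |\gamma|=k+m)&\ge e^{-(m+1)o(1)}\int_AZ_m(r_-(\tau))\,\pi_M(\d\tau).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\prod_{j\in\gamma^*}b_j\ge M^{-C}$ and $\sum_\gamma\vartheta^{|\gamma|}\le(1-\theta)^{-N}\le e^{\rho_M/h}$. Integrating over $|\psi-1|\le1/M$ shows that $\int p(y\mid w^*,\phi)p(\phi)\,\d\phi\ge cM^{-1}p(y\mid w^*,\sigma^{-2})$. Hence
\begin{equation}\label{eq:LI}
\Lambda(A)\le M^Ce^{\rho_M/h}\,\cI(A)\quad\text{for every parameter set }A.
\end{equation}
Let $A_0$ be the set on which $|\gamma|>K$ or $\phi\|w-\mu\|_2^2>5K\tau$. By \eqref{eq:LM}, $\Pi(A_0)\le(eN\theta/K)^K+e^{-K}\le2e^{-K}$. By Markov's inequality we may assume that $\cI(A_0)\le e^{-K/2}$, and then $\Lambda(A_0)\le e^{-4/h}$.

Now let $|\gamma|\le K$ and $u=(w-w^*)/s$. The vector $u$ has at most $|\gamma|+k\le\sqrt M$ nonzero entries, so \ref{B2} gives
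\begin{equation}\label{eq:Lbound}
\frac{L(w)}{\sigma^2}=z^\top u-\frac{\|Xu\|_2^2}{2M}\le4(|\gamma|+k)\log N-\frac{\|u\|_2^2}{8}.
\end{equation}
In particular, $\phi L(w)\le C\psi\sqrt{M\log M}$. Under $Q$, the variable $\psi$ is Gamma with shape and rate both $(M/2)(1+O(M^{-1/4}))$. Thus $Q(|\psi-1|>M^{-1/5})\le e^{-cM^{3/5}}$, and $\int e^{t\psi}\,\d Q\le e^{2t}$ for $0\le t=o(M)$. By the Cauchy--Schwarz inequality,
\[
\Lambda(|\gamma|\le K,\ |\psi-1|>M^{-1/5})\le\exp\big(C\sqrt{M\log M}-cM^{3/5}\big).
\]
On the rest of $\cG^c$ we have $\gamma\not\supset\gamma^*$, so $\|u\|_2^2\ge cM$. By \eqref{eq:Lbound}, this part has mass at most $e^{-cM}$.

(ii) On this set $\|u\|_2^2>2C|\gamma|\log N$ and $\psi\ge1/2$. For $C>32$, \eqref{eq:Lbound} gives $e^{\phi L(w)}\le N^{(4-C/8)|\gamma|}$. The mass is at most $M^{O(1)}\sum_{\ell\ge1}(\vartheta N^{5-C/8})^\ell$, which is $o(1)$ for large $C$.

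(iii) Suppose that $\gamma\supset\gamma^*$, $|\gamma|\le\sqrt M$ and $|\psi-1|\le M^{-1/5}$. With $\bar d=d_M+M^{-1/5}$, the identity in \eqref{eq:Lbound} gives
\[
\Big|\phi L(w)-\tfrac12\|z_\gamma\|_2^2+\tfrac12\|u_\gamma-z_\gamma\|_2^2\Big|\le C\bar d\,\big(\|z_\gamma\|_2^2+\|u_\gamma-z_\gamma\|_2^2\big).
\]
Also $\bar d\|z_\gamma\|_2^2\le2|\gamma|\bar d\log N=|\gamma|\,o(1)$. Therefore $\vartheta^{|\gamma|}e^{\phi L(w)}$ lies between the two quantities
\[
e^{\pm|\gamma|o(1)}\prod_{j\in\gamma}b_j\nd_{s_\pm}(w_j-w_j^*-sz_j),\qquad s_\pm=s(1\mp2C\bar d)^{-1/2}.
\]
Integrating over $w$ replaces $w_j$ by $\mu_j$ and adds $\sigma^2\tau/\psi$ to the variance. The resulting standard deviations lie between $r_-(\tau)$ and $r_+(\tau)$, where $r_\pm(\tau)=(1\pm C'\bar d)\sigma\sqrt{\tau+1/M}$. Since $\nd_r\le(r'/r)\nd_{r'}$ for $r\le r'$, we may replace them by $r_+$ in the upper bound and by $r_-$ in the lower bound, at the cost of a factor $e^{|\gamma|o(1)}$. It remains to integrate $\mu$ against its density $\Gamma(k+m)$, sum over $S$, and use $Q(|\psi-1|\le M^{-1/5})\to1$.
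\end{proof}

In every application below, $|\Lambda|\ge c$. Parts (i) and (ii) then show that, with posterior probability $1-o(1)$,
\begin{equation}\label{eq:loss}
\|w-w^*\|_2\le Ch\sqrt{|\gamma|},\qquad\|w-w^*\|_1\le Ch|\gamma|.
\end{equation}

\subsection{Upper Bounds on the Renewal Sum}

\begin{lemma}\label{lm:upper}
Let $r\ge s/2$, $m\ge0$ and $C_0=3(\rho+1)$.
\begin{enumerate}[label=(\roman*)]
\item $Z_m(r)\le C2^{-m}r^{-k}e^{C_0/r}$. If $v$ has a negative entry or $\delta<0$, the bound holds with an extra factor $e^{-c/r^2}$.
\item If $\delta=0$, then $Z_m(r)\le C2^{-m}r^{-1}$.
\item If $\delta>0$, then $Z_m(r)\le C^{m+1}r^{-1}\exp\{-\delta/(2r+2h)\}$.
\item If $\xi\in(0,1]$, $\lambda\ge0$ and $q\ge\max\{F_\xi(r,\lambda),1/2\}$, then
\[
Z_m(r)\le(m+k)^{k-1}r^{-1}q^m\exp\big(\lambda\hat\delta+k\lambda^2r^2/2+Cn_\xi\log N\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lm:noise} gives $\sum_{j\notin\gamma^*}f_j\le(\rho+1)/r$, so $F_1(r,C_0/r)\le1/3$. For (i), insert $H_r(T)\le r^{-k}e^{C_0(1-T)/r}$ in \eqref{eq:Z} and drop the requirement that the indices be distinct. If $v$ has a negative entry or $\delta<0$, then $\hat v$ is at distance at least $c$ from $\{u\ge0\colon\one^\top u\le1\}$. This gives the extra factor in the bound on $H_r$.

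Removing the sign constraints in the definition of $H_r$ shows that, for every real $\lambda$,
\begin{equation}\label{eq:H}
H_r(T)\le\nd_{\sqrt kr}(T-\hat\delta)\le r^{-1}\exp\big\{\lambda(\hat\delta-T)+k\lambda^2r^2/2\big\}.
\end{equation}
For (ii), take $\lambda=C_0/r$ and note that $|\hat\delta|\le Cr$. For (iii), take $\lambda=-1/(r+h)$ and note that $\hat\delta\ge\delta/2$ and $\sum_{j\notin\gamma^*}\int e^{u/(r+h)}f_j(u)\,\d u\le C$.

For (iv), use \eqref{eq:H} again. A tuple of distinct indices has at most $n_\xi$ entries with $|x_j|>\xi$. Choosing their positions first, we obtain
\[
\sum_{\text{distinct}}\ \prod_{i=1}^m\int_0^\infty e^{-\lambda u}f_{j_i}(u)\,\d u
\le\sum_{i\le n_\xi}\binom miC^iq^{m-i}\le q^m(1+2Cm)^{n_\xi}.
\]
The claim follows because $Z_m=0$ for $m>N$.
\end{proof}

\subsection{Lower Bounds on the Renewal Sum}

The next proof uses exponential tilting, as in classical renewal theory \citep[Chapter~XI]{F71}. We adapt it to sampling without replacement.

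\begin{lemma}\label{lm:lower}
\begin{enumerate}[label=(\roman*)]
\item For fixed $0<r_1<r_2$, $Z_0(r)\ge c$ on $[r_1,r_2]$. If $w^*\in\Delta^{N-1}$, then $Z_0(r)\ge c/r$ on $[s/2,r_2]$.
\item Let $w^*$ be deficient, and fix $\xi\in(0,1)$ and $\eta>0$. There are $c,C>0$ with the following property. If $R=r+h$,
\begin{equation}\label{eq:range}
s/2\le r\le c,\qquad N^{\xi^2-1}\le cR,
\end{equation}
and $\lambda\ge0$ satisfies $F_\xi(r,\lambda)\ge1+\eta$, then
\[
\sum_{m\le C/R}Z_m(r)\ge r^{-1}\exp(\lambda\delta-CR^2/r^2).
\]
\item Let $w^*$ be deficient, and fix $\xi\in(0,1)$ with $\rho\xi>1$. There are $c,C>0$ such that \eqref{eq:range} implies $\sum_{m\le C/R}Z_m(r)\ge r^{-1}e^{c/R}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in (i) holds because $\hat v$ is bounded. Suppose next that $v$ has positive entries, $0\le T-\delta\le\min_iv_i/2$ and $s/2\le r\le r_2$. Restrict the integral defining $H_r$ to $|u_i-v_i|\le c'r$ for $i<k$. If $c'$ is small, all $k$ coordinates are nonnegative there. Since $\|\hat v-v\|_2\le Cr$, we get
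\begin{equation}\label{eq:Hlower}
H_r(T)\ge cr^{-1}\exp\{-(T-\delta)^2/r^2\}.
\end{equation}
Taking $T=\delta=0$ completes (i).

For (ii), let $J=[R/A,AR]$ for a large constant $A$. The density of $W$ is at most $1/(\xi R)$ and $\E|W|\le R$, so $\Pr(|W|\notin J)\le3/(\xi A)$. By \eqref{eq:laplace}, we can choose $A$ so that the numbers
\[
p_j=\int_Je^{-\lambda u}f_j(u)\,\d u,\qquad j\notin\gamma^*,\ |x_j|\le\xi,
\]
have sum at least $1+\eta/2$. Each satisfies $p_j\le b_j\le N^{\xi^2-1}\le cR$. If $c\le\eta/(2A)$, their sum is still at least one after any $A/R$ or fewer are deleted.

Draw pairs $(j_1,u_1),(j_2,u_2),\dots$ in turn. Each pair has density proportional to $e^{-\lambda u}f_j(u)$, where $u\in J$ and $j$ ranges over the unused indices above. Stop at the first $m$ for which $u_1+\dots+u_m\ge\delta$. Then $m\le\lceil A/R\rceil$, and the final sum lies in $[\delta,\delta+AR]$. Every normalizing constant in this procedure is at least one. The density of the stopped sequence is therefore at most $e^{-\lambda\delta}\prod_if_{j_i}(u_i)$. It integrates to one, so
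\[
\sum_{m\le\lceil A/R\rceil}\ \sum_{\text{distinct}}\int_{\{u\in J^m\colon\delta\le\sum_iu_i\le\delta+AR\}}\prod_{i=1}^mf_{j_i}(u_i)\,\d u\ge e^{\lambda\delta}.
\]
For small $c$ we have $AR\le\min_iv_i/2$, and \eqref{eq:Hlower} gives (ii).

For (iii), take $\lambda=c_1/R$. By \eqref{eq:laplace}, $F_\xi(r,\lambda)\ge\rho\xi(1-c_1)-o(1)$, so (ii) applies for small $c_1$. If $r\ge h$, then $R^2/r^2\le4$. If $r<h$, then $R^2/r^2=O(\log N)=o(1/R)$. In both cases, after decreasing $c$, the exponent in (ii) is at least $c_1\delta/(2R)$.
\end{proof}

The sums in (ii) and (iii) involve only $m\le C/R=o(\sqrt M)$. Lemma~\ref{lm:reduce}(iii) thus turns them into lower bounds on $\Lambda$ with the loss of a factor $e^{o(1/R)}$.

\section{Proofs for Sections~\ref{sec:phases} and~\ref{sec:lower}}\label{app:proofs}

We use Lemma~\ref{lm:reduce} throughout, with $r=r_+(\tau)$ in upper bounds and $r=r_-(\tau)$ in lower bounds.

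\subsection{Proof of Theorem~\ref{th:stable}}\label{app:stable}

\begin{proof}
Lemma~\ref{lm:lower}(i), applied to $\tau\in[1,2]$, gives $|\Lambda|\ge c$.

Suppose first that $w^*\notin\Delta^{N-1}$. We claim that
\begin{equation}\label{eq:geom}
Z_m(r)\le Cq^mg(r)
\end{equation}
for some $q<1$ and a fixed bounded function $g$ with $g(0+)=0$. If $w^*$ is not deficient, this is Lemma~\ref{lm:upper}(i). If it is deficient and $\rho<1$, apply Lemma~\ref{lm:upper}(iv) with $\xi=1$ and $\lambda=0$. Since $n_1=0$, we get $Z_m(r)\le Cq_1^m/r$ for some $q_1<1$. Take a weighted geometric mean of this bound and Lemma~\ref{lm:upper}(iii), with a small weight on the latter. This gives $Z_m(r)\le Cq^mr^{-1}e^{-c/(r+h)}$ with $q<1$. As $h^2\le s/2\le r$, we may take $g(r)=r^{-1}e^{-c/(r+\sqrt r)}$.

By \eqref{eq:geom}, for fixed $n$ and $t>0$,
\[
\Lambda(|\gamma|\ge k+n)\le Cq^{n/2}+o(1),\qquad\Lambda(\tau\le t)\le C\sup_{r\le2\sigma\sqrt t}g(r)+o(1).
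\]
Hence $|\gamma|$ and $1/\tau$ are $O_p(1)$, and \eqref{eq:loss} gives \eqref{eq:stable}.

Suppose next that $w^*\in\Delta^{N-1}$. For later use, we allow any tight sequence $(\pi_M)$. Define
\[
\Xi_M=\int\frac{\pi_M(\d\tau)}{\sqrt{\tau+1/M}},\qquad\pi_M^\circ(\d\tau)=\frac{\pi_M(\d\tau)}{\Xi_M\sqrt{\tau+1/M}}.
\]
Tightness gives $\Xi_M\ge c$. The sequence $(\pi_M^\circ)$ is also tight, since $\pi_M^\circ$ is stochastically smaller than $\pi_M$. Lemmas~\ref{lm:upper}(ii) and~\ref{lm:lower}(i) now give $|\Lambda|\asymp\Xi_M$ and
\begin{align}
\P(\tau\in A,\ |\gamma|\ge n\mid y)&\le C(2/3)^n\pi_M^\circ(A)+o(1),\label{eq:nullup}\\
\P(\tau\in A\mid y)&\ge c(\bar\tau)\,\pi_M^\circ(A)\qquad\text{for }A\subset[0,\bar\tau].\label{eq:nulllow}
\end{align}
Thus \eqref{eq:stable} holds. For the Gamma hyperprior, the density of $M\tau$ under $\pi_M^\circ$ is proportional to $t^{a_1-1}(1+t)^{-1/2}e^{-a_2t/M}$. These laws are tight when $a_1<1/2$, so $M\tau=O_p(1)$.

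For the unconstrained prior, the proof of Lemma~\ref{lm:reduce} applies with $\mu=0$. The role of $Z_m(r)$ is played by
\[
\prod_{i=1}^k\nd_r(\hat v_i)\sum_{|S|=m}\prod_{j\in S}f_j(0)
\le r^{-k}e^{-c/r^2}\frac{\{(\rho+1)/r\}^m}{m!}\le2^{-m}r^{-k}e^{2(\rho+1)/r-c/r^2}.
\]
This has the form \eqref{eq:geom}. The term $m=0$ is again bounded below for $\tau\in[1,2]$, so the same conclusions follow.
\end{proof}

\subsection{Proof of Theorem~\ref{th:collapse}}\label{app:collapse}

\begin{proof}
Let $\zeta=1-\rho^{-2}\in(0,1-\beta)$, and fix $\eta$ with $0<3\eta<\min\{\zeta,1-\beta-\zeta\}$. The interval $N^{-\zeta+\eta}\le\sqrt\tau\le2N^{-\zeta+\eta}$ has prior mass at least $M^{-C}$. On it, Lemma~\ref{lm:lower}(iii) applies with $\xi^2=\rho^{-2}+\eta/2$. Hence
\[
|\Lambda|\ge\exp(cN^{\zeta-\eta}).
\]
Each of the following four parts of $\cG$ has mass $o(|\Lambda|)$.
\begin{enumerate}[label=(\alph*)]
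\item The part with $r\ge N^{-\zeta+2\eta}$ has mass at most $\exp(CN^{\zeta-2\eta})$, by Lemma~\ref{lm:upper}(i).
\item The part with $m\le N^{\zeta-2\eta}$ obeys the same bound, by Lemma~\ref{lm:upper}(iii).
\item For $m\ge N^{\zeta+2\eta}$, use Lemma~\ref{lm:upper}(iv) with $\lambda=0$ and $\xi^2=\rho^{-2}-\eta$. We can take a constant $q<1$, and $n_\xi\log N\le N^{\zeta+\eta+o(1)}=o(m)$. The mass is $o(1)$.
\item For $m\le N^{\zeta+2\eta}$ and $r\le N^{-\zeta-3\eta}$, note that $h\le N^{-\zeta-3\eta}$. Lemma~\ref{lm:upper}(iii) bounds the mass by $\exp(CN^{\zeta+2\eta}-cN^{\zeta+3\eta})=o(1)$.
\end{enumerate}
Since $\eta$ can be arbitrarily small, $m=N^{\zeta+o_p(1)}$ and $\tau+1/M=N^{-2\zeta+o_p(1)}$. The term $1/M$ is negligible because $\zeta<1-\beta$. The bound on $\|w-w^*\|_1$ follows from \eqref{eq:loss}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hard}}\label{app:hard}

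\begin{proof}
Put $\xi_0=\sqrt\beta$ and $t=r/h$, and define the continuous function
\[
\Psi(\xi,t,\lambda)=\rho\xi\,\E e^{-\lambda|\xi U+tG|}.
\]
By \eqref{eq:laplace}, $F_\xi(r,\lambda/h)=\Psi(\xi,t,\lambda)+o(1)$. The function $\Psi(\xi_0,0,\lambda)=\rho\int_0^{\xi_0}e^{-\lambda x}\,\d x$ decreases strictly from $\rho\xi_0>1$ to zero, and equals one at $\lambda_*$.

\emph{Step 1: the total mass.} Fix $\lambda\in(0,\lambda_*)$, and choose $\xi<\xi_0$ with $\Psi(\xi,0,\lambda)>1$. Then $N^{\xi^2-1}=o(h)$. For $\tau\le C/M$ we have $t\to0$ and $R^2/r^2=O(\log N)$. Apply Lemma~\ref{lm:lower}(ii) with tilt $\lambda/h$, and use the assumption on $\pi_M$. Letting $\lambda\uparrow\lambda_*$ gives
\begin{equation}\label{eq:free}
h\log|\Lambda|\ge\lambda_*\delta-o(1).
\end{equation}

\emph{Step 2: the size of $\tau$.} On $\cG$ we have $hm=O(1)$. The error factors in Lemma~\ref{lm:reduce}(iii) and all polynomial factors are therefore $e^{o(1/h)}$. Let $t_1=2C_0/(\lambda_*\delta)$. For $t\ge t_1$, Lemma~\ref{lm:upper}(i) gives $h\log Z_m(r)\le\lambda_*\delta/2+o(1)$.

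For fixed $\xi\in(\xi_0,1)$ we have $n_\xi\log N=o(1/h)$. For fixed $\lambda\ge0$, Lemma~\ref{lm:upper}(iv) with tilt $\lambda/h$ then gives
\begin{equation}\label{eq:rate}
h\log Z_m(r)\le\lambda\delta+hm\log\max\{\Psi(\xi,t,\lambda),1/2\}+o(1),
\end{equation}
uniformly over $m\le K$ and $t\le t_1$.

The even function $g\mapsto\int_{-\xi_0}^{\xi_0}e^{-\lambda_*|x+g|}\,\d x$ has derivative $e^{-\lambda_*|g+\xi_0|}-e^{-\lambda_*|g-\xi_0|}$, which is negative for $g>0$. Consequently $\Psi(\xi_0,t,\lambda_*)<1$ for every $t>0$. Fix $t_0\in(0,t_1)$. By compactness, there are $\xi>\xi_0$ and $\lambda<\lambda_*$ with $\Psi(\xi,t,\lambda)\le1$ for all $t\in[t_0,t_1]$. Comparing \eqref{eq:rate} with \eqref{eq:free}, we conclude that
\begin{equation}\label{eq:smallt}
\P(\cG^c\cup\{t\ge t_0\}\mid y)\le e^{-c(t_0)/h}.
\end{equation}
Thus $\tau=o_p(h^2)$.

\emph{Step 3: the model size.} At $\lambda_*$, the function $\lambda\mapsto\lambda\delta+hm\log\Psi(\xi_0,0,\lambda)$ has value $\lambda_*\delta$ and derivative $\delta-hmx_*$. Its second derivative is bounded near $\lambda_*$, uniformly in $m\le K$. Fix $\eta>0$. There are then $c,c'>0$ such that, whenever $|hm-\delta/x_*|\ge\eta$, the function is at most $\lambda_*\delta-2c'$ at one of the two points $\lambda_*\pm c$. For $\xi$ close to $\xi_0$ and $t\le t_0$ with $t_0$ small, \eqref{eq:rate} gives $h\log Z_m(r)\le\lambda_*\delta-c'$ for these $m$. Together with \eqref{eq:free} and \eqref{eq:smallt}, this proves $h|\gamma|\to_p\delta/x_*$.

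\emph{Step 4: the weights.} On $\cG$,
\begin{equation}\label{eq:wmu}
\|w-\mu\|_1\le\sqrt K\sqrt{5K\tau/\phi}\le Ct,
\end{equation}
so $\|w-\mu\|_1\to_p0$. By \eqref{eq:loss}, $\|w-w^*\|_2=O_p(\sqrt h)$. Hence $\mu_{\gamma^*}\to_pv$ and $T\to_p\delta$, which gives $\|w-w^*\|_1\to_p\delta$.

\emph{Step 5: the posterior mean.} Consider the Gamma hyperprior. We have $\|V^{-1}\|_{\mathrm{op}}\le\tau$, $\|V^{-1}X_\gamma^\top\|_{\mathrm{op}}^2\le\tau$ and $\|y-X\mu\|_2^2\le CM$. Thus \eqref{eq:condw} and \eqref{eq:condphi} give
\[
\E_y\|w-\mu\|_1^2\le CN(M+N)\,\E_y\tau.
\]
The integral $\int_{\tau>M}\tau\,\d\cI$ has $\P^*$-expectation at most $e^{-cM}$, so we may assume that it is at most $e^{-cM/2}$. By \eqref{eq:LI} and \eqref{eq:free}, $\E_y\tau\le M+1$. Now \eqref{eq:smallt}, \eqref{eq:wmu} and the Cauchy--Schwarz inequality give $\E_y\|w-\mu\|_1\le Ct_0+o(1)$ for every small $t_0$. Since $\E_y[\mu]$ lies in the simplex, $\tilde x^\top\E_y[w]\to_px_0$. On the other hand, $\tilde x^\top w^*\to x_0(1-\delta)$. The claim about the ATT follows.
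\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\begin{proof}
(i) If $w^*\in\Delta^{N-1}$, apply \eqref{eq:nullup} and \eqref{eq:loss}, noting that $\pi_M^\circ(\{1\})\to0$. Suppose that $w^*\notin\Delta^{N-1}$. The atom at $\tau=1$ gives $|\Lambda|\ge c$, and there the mass of $m$ decays geometrically by Lemma~\ref{lm:upper}(i). It remains to show that $\Lambda(\cG,\tau=0)\to0$. At $\tau=0$ we have $r\asymp s$. If $w^*$ is not deficient, Lemma~\ref{lm:upper}(i) suffices. If it is deficient, Lemma~\ref{lm:upper}(iii) handles $m\le c/h$ for small $c$. For $m>c/h$, choose $\xi\in(\sqrt\beta,1)$ with $\rho\xi<1$, and use Lemma~\ref{lm:upper}(iv) with $\lambda=0$ and a constant $q<1$. Since $n_\xi\log N=o(1/h)$, these terms also have total mass $o(1)$.

(ii)(a) By \eqref{eq:nulllow}, the hypothesis implies that $\pi_M^\circ([t,\bar\tau])\to0$ for all $0<t<\bar\tau$. By tightness, $\pi_M^\circ([t,\infty))\to0$. This property of the hyperpriors does not involve the truth.

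Now let the truth be deficient, and choose $\xi\in(1/\rho,\sqrt\beta)$. Since $N^{\xi^2-1}=o(h)$, Lemma~\ref{lm:lower}(iii) applies to all $r\in[s/2,c]$. Lemma~\ref{lm:lower}(i) covers any bounded range of larger $r$. Hence $|\Lambda|\ge c\,\Xi_M$. For $\tau\ge t$, Lemma~\ref{lm:upper}(i) gives $Z_m(r)\le C(t)2^{-m}/r$. Therefore
\[
\P(\tau\ge t\mid y)\le C(t)\,\pi_M^\circ([t,\infty))+o(1)\to0.
\]

(ii)(b) Choose $C$ with $\P(M\tau\le C)\ge3/4$ for large $M$, and take $p_0=1/4$. By \eqref{eq:nullup}, $\pi_M^\circ([0,C/M])\ge c$. It follows that $\pi_M([0,C/M])\ge c\,\Xi_M/\sqrt M\ge c'/\sqrt M$. Theorem~\ref{th:hard} now applies to every deficient truth.
\end{proof}

\section{Proof of Theorem~\ref{th:fixed}}\label{app:fixed}

Let $\bar\Pi$ be the joint measure of the parameters and $y$ under the prior and the working model. For an event $E$ depending only on $y$, Fubini's theorem gives $\E^*[\cI(A);E]=\bar\Pi(A\cap E)$. Suppose that $\P^*(E)\to1$ and that the total mass $|\cI|$ is at least $D_M$ with probability tending to one. Then the posterior probability of $A$ tends to zero whenever $\bar\Pi(A\cap E)=o(D_M)$. We call such a set $A$ negligible.

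To find $D_M$, let $\cB\subset\{|\psi-1|\le1/M\}$ be a parameter set such that the mean of $\|X(w-w^*)\|_2^2$ under $\Pi(\cdot\mid\cB)$ is $O(n)$, where $n\to\infty$. The log likelihood ratio is
\[
\frac M2\log\psi-\frac{(\psi-1)\|\epsilon\|_2^2}{2\sigma^2}+\phi\,\epsilon^\top X(w-w^*)-\frac\phi2\|X(w-w^*)\|_2^2.
\]
Its mean under $\Pi(\cdot\mid\cB)$ is $O_p(\sqrt n)-O(n)$. By Jensen's inequality, with probability tending to one,
\begin{equation}\label{eq:jensen}
|\cI|\ge\Pi(\cB)e^{-Cn}.
\end{equation}

Let $\hat w$ be the least-squares estimator. In both parts, $E$ will be contained in
\[
E'=\Big\{\Big|\frac{\|y-X\hat w\|_2^2}{\sigma^2(M-N)}-1\Big|\le M^{-1/4}\Big\},
\]
and $D_M=e^{-o(M)}$. Given the parameters, $\phi\|y-X\hat w\|_2^2$ is $\chi^2_{M-N}$ under $\bar\Pi$. By \eqref{eq:LM}, the set $\{|\psi-1|>\eta\}$ is negligible for every fixed $\eta>0$. We may thus assume that $|\psi-1|\le\eta$, with $\eta\le1/2$ as small as we like.

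\begin{proof}[Proof of part (i)]
Let $n=N+\log M$. In \eqref{eq:jensen}, take the set on which $\gamma=\gamma^*$, $\tau\in[1,2]$, $\|w-w^*\|_\infty\le1/M$ and $|\psi-1|\le1/M$. This gives $D_M=e^{-Cn}$. Let $E=E'\cap\{\|\hat w-w^*\|_2^2\le C_1n/M\}$ for a large constant $C_1$. On $E$, the inequality $\|w-w^*\|_2^2>4C_1n/M$ forces $\|\hat w-w\|_2^2>C_1n/M$. By \eqref{eq:LM}, this has $\bar\Pi$-measure at most $e^{-cC_1n}=o(D_M)$. Hence $\|w-w^*\|_1^2=O_p(Nn/M)=o_p(1)$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Put $p=1-\theta+\theta\delta$. The assumptions give $\log M\ll M/N\ll N$ and $N^2/M\le M/N$.

\emph{Step 1: the total mass.} Let $m_0\asymp N$ be a mode of the $\mathrm{Binomial}(N-k,\theta\delta/p)$ law. Then
\[
\binom{N-k}{m_0}(\theta\delta)^{m_0}(1-\theta)^{N-k-m_0}\ge p^N/N.
\]
Let $\cB$ be the set on which $\gamma\supset\gamma^*$, $m=m_0$, $\tau\le M^{-2}$, $|\psi-1|\le1/M$, and $w_j^*-1/M\le\mu_j\le w_j^*$ for $j\in\gamma^*$. On $\cB$ we have $T\ge\delta$, so the density of $\mu_{\gamma^*}$ given $\gamma$ is $\Gamma(k+m_0)T^{m_0-1}/\Gamma(m_0)\ge\delta^{m_0}$. Hence $\Pi(\cB)\ge M^{-C}p^N$.

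Use the subscript $o$ for the coordinates outside $\gamma^*$. Given $\cB$, the entries of $\mu_o$ are exchangeable, with $\E\|\mu_o\|_2^2\le2/m_0$ and $0\le\E\mu_i\mu_j\le C/N^2$ for $i\ne j$. Therefore
\[
\E\|X_o\mu_o\|_2^2\le2M/m_0+CN^{-2}\|X_o\one\|_2^2=O(M/N).
\]
The terms $X_{\gamma^*}(\mu_{\gamma^*}-v)$ and $X(w-\mu)$ have mean square $o(1)$. By \eqref{eq:jensen}, we may take
\[
D_M=p^Ne^{-CM/N}.
\]

\emph{Step 2: small models and large $\tau$.} Let $\Omega$ be the block of $(X^\top X/M)^{-1}$ outside $\gamma^*$, so that $\|\Omega\|_{\mathrm{op}}\le C$. Define
\[
E=E'\cap\big\{|\one^\top\hat w_{\gamma^*}-1+\delta|\le N/M\big\}\cap\big\{M\|\hat w_o\|_2^2\le\sigma^2(\tr\Omega+N^{2/3})\big\}.
\]
Then $\P^*(E)\to1$, by $N/M\gg M^{-1/2}$ and \eqref{eq:LM}. Write $t=M\tau$ and $\cF=(\gamma,\mu,\tau,\phi)$. Under $\bar\Pi$, given $\cF$, the vector $\sqrt{M\phi}\,\hat w_o$ is Gaussian with covariance $\Omega+tI_S$, where $I_S$ is the coordinate projection onto $S$.

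The prior mean of $(\delta/2)^m$ is at most $(1-\theta+\theta\delta/2)^{N-k}$. So $\Pi(m\le c_1N)\le p^Ne^{-cN}$ for a small constant $c_1$, and this set is negligible. For $m>c_1N$ and $t>t_1$, condition also on $\hat w-w$ and apply Anderson's inequality. Using $\Pr(\chi_m^2\le xm)\le(ex)^{m/2}$, we get, for a large constant $t_1$,
\[
\bar\Pi(E\mid\cF)\le\Pr(t_1\chi_m^2\le CN)\le p^Ne^{-N}.
\]
We may now assume that $m>c_1N$ and $t\le t_1$.

\emph{Step 3: the prior cost of matching the true controls.} Let $g(x)=(1-\theta+\theta x)^{-N}$. Given $\gamma$, the variable $T$ has the $\mathrm{Beta}(m,|\gamma\cap\gamma^*|)$ law, which is degenerate if a parameter is zero. In all cases $\Pi(T\le x\mid\gamma)\le N^kx^m$ for $x\in(0,1]$. Thus $\Pi(T\le x)\le CN^k/g(x)$, and
\[
\int g(T)\,\d\Pi\le1+\int_1^{g(0)}\frac{CN^k}{u}\,\d u\le CN^{k+1}.
\]
Given $\cF$, the variable $W'=\one^\top(\hat w-\mu)_{\gamma^*}$ is centered Gaussian with variance at most $C/M$. On $E$ we have $T\le\delta+N/M+|W'|$, and hence
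\[
1\le p^Ng(T)\exp(CN^2/M+CN|W'|).
\]
The Cauchy--Schwarz inequality now gives, for any parameter set $A$,
\begin{equation}\label{eq:CS}
\bar\Pi(A\cap E\mid\cF)\le p^Ng(T)\,e^{CM/N}\,\bar\Pi(A\cap E\mid\cF)^{1/2}.
\end{equation}

\emph{Step 4: conclusion.} Fix $t_0\in(0,t_1)$. If $t_0\le t\le t_1$, then $\Omega+tI_S$ has bounded norm and trace at least $\tr\Omega+c_1t_0N$. On $E$ we have $M\phi\|\hat w_o\|_2^2\le(1+\eta)(\tr\Omega+N^{2/3})$. For small $\eta$, Anderson's inequality and \eqref{eq:LM} give $\bar\Pi(E\mid\cF)\le e^{-cN}$. Integrating \eqref{eq:CS} shows that this range of $t$ is negligible. Hence $M\tau\to_p0$.

If $t\le t_0$, then given $\cF$, the variable $\one^\top w-1$ is centered Gaussian with variance $|\gamma|\tau/\phi\le2\sigma^2t_0N/M$. For fixed $x>0$,
\[
\bar\Pi(|\one^\top w-1|>x\mid\cF)\le2\exp\Big(-\frac{x^2M}{4\sigma^2t_0N}\Big).
\]
The constants in $D_M$ and \eqref{eq:CS} do not depend on $t_0$. Choosing $t_0$ small and integrating \eqref{eq:CS} shows that $\{t\le t_0,\ |\one^\top w-1|>x\}$ is negligible. Thus $\one^\top w\to_p1$.
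\end{proof}

\begin{thebibliography}{99}

\bibitem[Abadie and Gardeazabal(2003)]{AG03}
Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict: a case study of the Basque Country. \emph{American Economic Review} 93, 113--132.

\bibitem[Anderson(1955)]{A55}
Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6, 170--176.

\bibitem[Baraniuk et~al.(2008)]{BDDW08}
Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. \emph{Constructive Approximation} 28, 253--263.

\bibitem[Barron et~al.(1999)]{BSW99}
Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Annals of Statistics} 27, 536--561.

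\bibitem[Doudchenko and Imbens(2016)]{DI16}
Doudchenko, N. and Imbens, G. W. (2016). Balancing, regression, difference-in-differences and synthetic control methods: a synthesis. NBER Working Paper 22791.

\bibitem[Duan et~al.(2020)]{DYND20}
Duan, L. L., Young, A. L., Nishimura, A. and Dunson, D. B. (2020). Bayesian constraint relaxation. \emph{Biometrika} 107, 191--204.

\bibitem[Feller(1971)]{F71}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Hsiao et~al.(2012)]{HCW12}
Hsiao, C., Ching, H. S. and Wan, S. K. (2012). A panel data approach for program evaluation: measuring the benefits of political and economic integration of Hong Kong with mainland China. \emph{Journal of Applied Econometrics} 27, 705--740.

\bibitem[Johnson and Rossell(2010)]{JR10}
Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. \emph{Journal of the Royal Statistical Society, Series B} 72, 143--170.

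\bibitem[Johnson and Rossell(2012)]{JR12}
Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. \emph{Journal of the American Statistical Association} 107, 649--660.

\bibitem[Laurent and Massart(2000)]{LM00}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28, 1302--1338.

\bibitem[Lee et~al.(2026)]{LLKW26}
Lee, S., Lim, J., Kim, J. and Wang, X. (2026). Bayesian donor set selection in synthetic controls. arXiv:2607.08142.

\bibitem[Lin and Li(2020)]{LL20}
Lin, H. and Li, M. (2020). Double spike Dirichlet priors for structured weighting. arXiv:2007.04387.

\bibitem[Martinez and Vives-i-Bastida(2022)]{MV22}
Martinez, I. and Vives-i-Bastida, J. (2022). Bayesian and frequentist inference for synthetic controls. arXiv:2206.01779.

\bibitem[Moreno et~al.(2015)]{MGC15}
Moreno, E., Gir\'on, J. and Casella, G. (2015). Posterior model consistency in variable selection as the model dimension grows. \emph{Statistical Science} 30, 228--241.

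\bibitem[Schwartz(1965)]{S65}
Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 4, 10--26.

\bibitem[Xu and Zhou(2025)]{XZ25}
Xu, Y. and Zhou, Q. (2025). Bayesian synthetic control with a soft simplex constraint. arXiv:2503.06454, revised version.

\end{thebibliography}

\end{document}
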